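# A short proof of the closed-form solution to the trace-ratio problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Shi and Wu gave a closed-form solution to the trace-ratio problem of linear discriminant analysis for linearly independent samples. Their derivation relies on rank formulas and factorizations of the scatter matrices. We give a proof that needs neither. A single equivalence shows that the closed-form matrix spans a complement of the null space of the total scatter matrix inside that of the within-class scatter matrix. This yields its rank, its optimality and the dimension of the solution space together. We also show that one clause of the published statement needs a correction: the matrix always maximizes the trace ratio, but it may violate an auxiliary orthogonality constraint. We determine exactly when the constraint holds, and a change of centering weights makes it hold in all cases.

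**Keywords** Trace-ratio problem · Linear discriminant analysis · Closed-form solution · Null space method

## 1 Introduction

Images, documents and gene expression profiles often have more features than there are labeled samples. Linear discriminant analysis (LDA) reduces the dimension of such data by a projection that keeps each class compact and the classes apart.

Let $X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$ consist of $k\ge2$ nonempty classes $X_1,\dots,X_k$. Let $n_j$ and $\mathbf c_j$ be the size and the mean of $X_j$, and let $\mathbf c$ be the mean of all samples. The within-class, between-class and total scatter matrices are

$$
S_W=\sum_{j=1}^k\sum_{\mathbf x_i\in X_j}(\mathbf x_i-\mathbf c_j)(\mathbf x_i-\mathbf c_j)^T,\qquad
S_B=\sum_{j=1}^k n_j(\mathbf c_j-\mathbf c)(\mathbf c_j-\mathbf c)^T,
$$

$$
S_T=\sum_{i=1}^n(\mathbf x_i-\mathbf c)(\mathbf x_i-\mathbf c)^T.
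$$

The *trace-ratio problem* with reduced dimension $s$ is

$$
\max_{V\in\mathbb R^{d\times s},\ V^TV=I}\rho(V),\qquad
\rho(V)=\frac{\operatorname{tr}(V^TS_BV)}{\operatorname{tr}(V^TS_TV)},\tag{1.1}
$$

where matrices with zero denominator are excluded. Putting $S_W$ in the denominator replaces $\rho$ by $\rho/(1-\rho)\in[0,+\infty]$ and does not change the maximizers. Shi and Wu (2024, Eq. (2.5)) also consider the *restricted problem*

$$
\max_{V\in\mathbb R^{d\times s},\ V^TV=I,\ V\in\mathcal N^\perp(S_T)}\rho(V).\tag{1.2}
$$

Trace-ratio problems are usually solved iteratively (Wang et al. 2007; Ngo et al. 2012). For $X$ of full column rank, Shi and Wu (2024, Theorems 2.1 and 3.2) gave an explicit solution. In the notation of Table 1, let $\overline Y$ be an orthonormal basis of $\operatorname{span}\{(I-\mathbf 1\mathbf 1^T/n)Y\}$, let $\overline F=(X^T)^\dagger\overline Y$, and let $F_Q$ be the Q-factor in the thin QR factorization of $\overline F$. Their main result has three parts.

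- **(A)** The solution space of (1.2) is $\mathcal M=\mathcal N(S_W)\cap\mathcal N^\perp(S_T)$, for $s\le\dim\mathcal M$.
- **(B)** The columns of $\overline F$ lie in $\mathcal N(S_W)$ and outside $\mathcal N(S_T)$, and $F_Q$ maximizes the trace ratio.
- **(C)** $F_Q$ also satisfies the constraint in (1.2), and hence solves (1.2).

We prove (A) and (B) in full. Part (C) is false as printed. We find its exact range of validity and prove a corrected formula under the original hypotheses.

These statements have two classical backgrounds. The first is null space LDA (Chen et al. 2000; Ye and Xiong 2006), which Zhao et al. (2012) related to the trace ratio. That its directions collapse each class to a point is familiar from common vectors (Cevikalp et al. 2005) and data piling (Ahn and Marron 2010). The second is the computation of discriminant vectors by fitting class indicators (Ye 2007; Cai et al. 2008; Chu et al. 2015), where the target matrix is known to admit many choices (Lee and Kim 2015). We use both ideas. More recently, Li and Wu (2026) extended the closed form to tensors. The shortest related argument we know is that of Qu and Pei (2026) for kernel discriminant analysis, and Remark 3.2 compares it with ours.

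Section 2 derives two elementary facts and (A). Section 3 proves (B) and corrects (C). Section 4 gives an exact example, and Section 5 concludes. We assume throughout that $X$ has full column rank, so that $(X^T)^\dagger=X(X^TX)^{-1}$. No result from the cited papers is used in the proofs.

**Table 1** Notation

| Notation | Description |
|---|---|
| $\mathbf 1$ | The vector of ones in $\mathbb R^n$ |
| $Y$ | The $n\times k$ matrix with $Y_{ij}=1$ if $\mathbf x_i\in X_j$, and $0$ otherwise |
| $\operatorname{span}\{A\}$, $A^\dagger$ | Column space and Moore–Penrose inverse of $A$ |
| $\mathcal N(A)$, $\mathcal N^\perp(A)$ | Null space of $A$ and its orthogonal complement |
| $V\in\mathcal W$ | Every column of $V$ lies in $\mathcal W$ |
| $\oplus$ | Direct sum, not necessarily orthogonal |

## 2 The solution space of the trace-ratio problem

The entries of $X^T\mathbf v$ are the projected samples $\mathbf v^T\mathbf x_i$. By definition, $\mathbf v^TS_W\mathbf v$ is the sum of their squared deviations from their class means, so it vanishes exactly when they are constant on each class. Likewise, $\mathbf v^TS_T\mathbf v$ vanishes exactly when they are all equal. Both matrices are positive semidefinite, and therefore

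$$
\begin{aligned}
\mathbf v\in\mathcal N(S_W)&\iff X^T\mathbf v\in\operatorname{span}\{Y\},\\
\mathbf v\in\mathcal N(S_T)&\iff X^T\mathbf v\in\operatorname{span}\{\mathbf 1\}.
\end{aligned}\tag{2.1}
$$

Next, substitute $\mathbf x_i-\mathbf c=(\mathbf x_i-\mathbf c_j)+(\mathbf c_j-\mathbf c)$ in $S_T$. The cross terms sum to zero on each class, so $S_T=S_W+S_B$. Whenever $\rho(V)$ is defined, we thus have

$$
\rho(V)=1-\frac{\operatorname{tr}(V^TS_WV)}{\operatorname{tr}(V^TS_TV)}\le1,
\quad\text{with equality if and only if }V\in\mathcal N(S_W).\tag{2.2}
$$

Every feasible matrix of (1.2) has a positive denominator, and if $s\le\dim\mathcal M$, some feasible matrix lies in $\mathcal M$. This proves (A) in the following form.

**Theorem 2.1** *If $1\le s\le\dim\mathcal M$, then the maximum in (1.2) is $1$. The maximizers are exactly the orthonormal bases of the $s$-dimensional subspaces of $\mathcal M$.*

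**Remark 2.1** Neither (2.1) nor (2.2) is new. For (2.1), see Qu and Pei (2026, Lemma 3) and Ghiasi-Shirazi (2022, proof of Lemma 1). The bound (2.2) is the step that we retain from Shi and Wu.

They write $\mathcal N(S_W)\setminus\mathcal N(S_T)$ for $\mathcal M$, and later use the same symbol for the set difference. Under that second reading, (2.2) shows that every orthonormal matrix with columns in the set solves (1.1), though it need not be feasible for (1.2).

## 3 A short proof of the closed-form solution

Call $\overline Y\in\mathbb R^{n\times(k-1)}$ *admissible* if the columns of $[\overline Y,\mathbf 1]$ form a basis of $\operatorname{span}\{Y\}$. In particular, any basis of

$$
\operatorname{span}\{(I-\mathbf 1\mathbf w^T)Y\},\qquad \mathbf w^T\mathbf 1=1,\tag{3.1}
$$

is admissible, because $I-\mathbf 1\mathbf w^T$ acts on $\operatorname{span}\{Y\}$ as a projector with kernel $\operatorname{span}\{\mathbf 1\}$. The choice of Shi and Wu is $\mathbf w=\mathbf 1/n$.

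### 3.1 A closed-form solution to the trace-ratio problem

**Theorem 3.1** *Let $\overline Y$ be admissible and let $\overline F=(X^T)^\dagger\overline Y$. Then $\overline F$ has rank $k-1$, and*

$$
\mathcal N(S_W)=\operatorname{span}\{\overline F\}\oplus\mathcal N(S_T).\tag{3.2}
$$

*Every orthonormal matrix $V\in\operatorname{span}\{\overline F\}$ has $\rho(V)=1$ and solves (1.1). In particular, this holds for the Q-factor $F_Q$ of $\overline F$ and for any $s\ge1$ of its columns.*

**Proof** Since $X^T\overline F=\overline Y$, (2.1) gives, for all $\mathbf v\in\mathbb R^d$ and $\mathbf a\in\mathbb R^{k-1}$,

$$
\mathbf v-\overline F\mathbf a\in\mathcal N(S_T)
\iff
X^T\mathbf v-\overline Y\mathbf a\in\operatorname{span}\{\mathbf 1\}.\tag{3.3}
$$

By admissibility, the right side holds for some $\mathbf a$ exactly when $X^T\mathbf v\in\operatorname{span}\{Y\}$, that is, when $\mathbf v\in\mathcal N(S_W)$, and then $\mathbf a$ is unique. This proves (3.2) and the independence of the columns of $\overline F$. The columns of $V$ therefore lie in $\mathcal N(S_W)$ and outside $\mathcal N(S_T)$, so $\rho(V)=1$ by (2.2). □

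**Remark 3.1** The proof uses no property of $\overline F$ except $X^T\overline F=\overline Y$. It applies to every solution of this system, even for rank-deficient $X$ when the system is consistent. The target need not be centered or orthonormal: any $k-1$ columns of $Y$ will do.

The factor $1/n$ is missing from Theorem 3.2 of Shi and Wu. We restored it in Section 1 because $(I-\mathbf 1\mathbf 1^T)Y$ has rank $k$, whereas their statement requires rank $k-1$. Any $k-1$ columns of the printed matrix are also admissible.

**Remark 3.2** We compare this argument with the earlier ones.

Shi and Wu quote the ranks of $S_T$ and $S_W$ from Park and Park (2008) and count dimensions. They then quote a factorization of $S_B$ from Cai et al. (2008), derive one for $S_W$, construct $k$ null vectors of $S_W$, and treat the centered vectors by two further matrix computations. Li and Wu (2026) start from tensor versions of the same factorizations. Here (2.1) and (3.3) replace all these steps, and they determine the whole of $\mathcal N(S_W)$.

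Qu and Pei (2026, Lemmas 1 and 3) also argue with the projected samples. They express the scatter forms through $n\times n$ matrices and split the projections into class-mean and within-class parts. Assuming that the centered Gram matrix has rank $n-1$, they identify the null directions in the span of the centered samples. To reach Theorem 3.1 by that route, one must also verify the rank assumption and pass to $\overline F$, which in general lies outside that span. The equivalence (3.3) needs no factorization, orthogonal splitting, rank computation or such passage. The saving over their argument is smaller than that over the original proof, since the observation (2.1) is common to theirs and ours.

### 3.2 A closed-form solution to the restricted problem

It remains to decide when the sum (3.2) is orthogonal. Put $\mathbf h=(X^TX)^{-1}\mathbf 1$, and note that $\mathbf h^T\mathbf 1>0$.

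**Theorem 3.2** *In Theorem 3.1, $F_Q$ solves (1.2) with $s=k-1$ if and only if $\mathbf h^T\overline Y=\mathbf 0$. In that case $\operatorname{span}\{\overline F\}=\mathcal M$. The condition holds whenever $\overline Y$ is a basis of (3.1) with*

$$
\mathbf w=\mathbf h/(\mathbf h^T\mathbf 1).\tag{3.4}
$$

*Hence $\dim\mathcal M=k-1$. With this choice and $1\le s\le k-1$, the solutions of (1.2) are exactly the matrices $F_QU$ with $U\in\mathbb R^{(k-1)\times s}$ and $U^TU=I$.*

**Proof** By (2.1), $\mathbf u\in\mathcal N(S_T)$ means that $X^T\mathbf u=b\mathbf 1$ for some $b$, and $\mathbf u=X\mathbf h$ gives $b=1$. For such vectors,

$$
\mathbf u^T\overline F=\mathbf u^TX(X^TX)^{-1}\overline Y=b\,\mathbf h^T\overline Y.
$$

So $F_Q$ is feasible exactly when $\mathbf h^T\overline Y=\mathbf 0$. The sum (3.2) is then orthogonal, which gives $\operatorname{span}\{\overline F\}=\mathcal M$. The choice (3.4) satisfies $\mathbf h^T(I-\mathbf 1\mathbf w^T)=\mathbf 0$. Theorem 2.1 now gives the remaining assertions. □

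**Remark 3.3** An already computed $\overline F$ can be corrected at the cost of one more right-hand side. Let $\mathbf g=(X^T)^\dagger\mathbf 1=X\mathbf h$. Then $\mathbf g^T\overline F=\mathbf h^T\overline Y$ and $\mathbf g^T\mathbf g=\mathbf h^T\mathbf 1$, so with $\mathbf w$ as in (3.4),

$$
\Big(I-\frac{\mathbf g\mathbf g^T}{\mathbf g^T\mathbf g}\Big)\overline F=(X^T)^\dagger(I-\mathbf 1\mathbf w^T)\overline Y.
$$

The matrix $(I-\mathbf 1\mathbf w^T)\overline Y$ is a basis of (3.1). By Theorem 3.2, the corrected matrix is a basis of $\mathcal M$.

## 4 An example

**Example 1** We show that (C) fails without the correction. Let $X=\operatorname{diag}(1,1,2)$, with classes $\{\mathbf x_1,\mathbf x_2\}$ and $\{\mathbf x_3\}$. By (2.1),

$$
\mathcal N(S_W)=\{\mathbf v:v_1=v_2\},\qquad
\mathcal N(S_T)=\operatorname{span}\{(2,2,1)^T\}.
$$

Uniform weights give, up to sign, $\overline Y=(1,1,-2)^T/\sqrt6$ and $F_Q=(1,1,-1)^T/\sqrt3$. This vector has $\rho=1$ and solves (1.1). It is not orthogonal to $(2,2,1)^T$, so it is infeasible for (1.2).

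Here $\mathbf h=(1,1,1/4)^T$. The weights (3.4) give $\overline Y$ proportional to $(1,1,-8)^T$, and $F_Q=\pm(1,1,-4)^T/\sqrt{18}$. These are the two solutions of (1.2) for $s=1$.

The example also shows why the bound on $s$ in Theorem 2.1 is needed. For $s=2$, the maximum in (1.1) is still $1$. However, every feasible matrix of (1.2) spans $\mathcal N^\perp(S_T)$ and has $\rho=\operatorname{tr}(S_B)/\operatorname{tr}(S_T)=3/4$.

## 5 Concluding remarks

The closed-form solution follows from the equation $X^T\overline F=\overline Y$ and the definitions of the scatter matrices. Through (3.3), a complement of the constant vectors among the classwise constant vectors lifts to a complement of $\mathcal N(S_T)$ in $\mathcal N(S_W)$. Every such lift maximizes the trace ratio, including that of Shi and Wu. The weights (3.4) select the orthogonal complement, which gives all solutions of the restricted problem for $s\le k-1$.
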